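# The Exact Cost of Making Sensors Indistinguishable: Locally Differentially Private Fusion Estimation Over Entire Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Chen and Huang proposed a form of local differential privacy (LDP) for multi-sensor fusion estimation in which a message must not reveal which sensor produced it. They gave sufficient conditions for a single time step. This paper imposes the requirement on the entire transmitted stream and determines the smallest long-run fusion error over all causal randomized mechanisms and all fusion rules. The result holds for all budgets $(\varepsilon,\delta)$ and for linear Gaussian systems of any dimension, stable or not. For $\delta=0$ the optimum does not depend on $\varepsilon$: all sensors imitate one common virtual sensor, and the best one solves a model-matching problem with $H^\infty$ constraints. For $\delta>0$ each sensor draws once from a finite list of virtual sensors. For controllable and observable systems, privacy costs nothing if and only if all sensors have the same information matrix. For stable nondegenerate systems, a budget $\varepsilon$ over $T$ steps lowers the error by $O(\varepsilon/\sqrt T)$, and this order is attained.

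## 1. Introduction

In multi-sensor fusion estimation (MSFE), several sensors report to a fusion center (FC) that tracks the state of a cyber-physical system. Each report also carries a fingerprint of its sender. The measurement matrix and the noise level can disclose where a device is, what it observes and how good it is.

Most work on differentially private estimation protects something else, namely a signal against a small change in that signal [2–4]. Yan, Chen and Huang [1] instead required the outputs of any two *sensors* to be $(\varepsilon,\delta)$-indistinguishable. They asked when the system's own noise provides this protection, and how well the FC can do when it does not. Their answers are sufficient conditions for one local Kalman estimate, sent either directly or with added white noise.

Two other lines of work are close. Nekouei et al. [5] hide a model parameter by drawing a pseudo-parameter once and imitating its statistics. They treat one sensor, fix this architecture in advance, and do not give the eavesdropper the state. Kolchinsky [6] proves that, among all channels that each of several Gaussian sources can simulate exactly, a Gaussian channel has the largest mutual information. In [7] he relates this problem to hiding the identity of the source. The Gaussian optimality result is static and does not cover $(\varepsilon,\delta)$-closeness.

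An eavesdropper sees a whole stream, and small differences between sensors accumulate along it. A sensor, for its part, may use any nonlinear or adaptive encoding. To our knowledge, no fundamental limit was known in this setting. The contributions of this paper are as follows.

1. The optimal long-run error is determined for all $(\varepsilon,\delta)$, and a mechanism attaining it is constructed (Theorem 4.1). When $\delta=0$, even a budget $\varepsilon=o(T)$ is no better than $\varepsilon=0$.
2. The question of intrinsic randomness is settled for streams. Under controllability and observability, and for any $\delta<1$, privacy is free exactly when the information matrices coincide (Theorem 5.1).
3. For stable nondegenerate systems, the finite-horizon value of $\varepsilon$ is shown to obey a square-root law (Theorem 6.1).

Several ideas are borrowed. Randomizing once and then revealing nothing more is the pattern of Aumann and Maschler [9], and our use of the entropy chain rule resembles [10]. Lemma 3.1(a,b) adapts the van Trees and Fisher data-processing inequalities [11, 12]. Lemma 3.2 adapts the staircase decomposition of [13]. Lemma 4.1 uses the "lurking isometry" proof of Leech's factorization theorem [14, 15].

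Section 2 formulates the problem. Section 3 proves the lower bound and Section 4 attains it. Sections 5 and 6 treat intrinsic randomness and finite horizons. Section 7 solves the two examples of [1], and Section 8 concludes.

**Notations.** $[L]=\{1,\dots,L\}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Matrix inequalities are in the semidefinite order, $C^+$ is the pseudoinverse, and $G\oplus0$ is $G$ padded with a final zero block row and column. For a power series $H(\lambda)=\sum_{l\ge0}H_l\lambda^l$, the matrix $[H]_k$ is the block lower triangular Toeplitz matrix built from $H_0,\dots,H_{k-1}$, and $\|H\|_\infty$ is the $\ell^2$ gain. The Hellinger distance is $h(\Pi,\Pi')=\|\sqrt{d\Pi}-\sqrt{d\Pi'}\|_2$, and it satisfies $h^2\le\min\{2,\mathrm{KL}(\Pi\|\Pi')\}$. All random objects take values in standard Borel spaces.

## 2. Problem Formulation

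Consider $L\ge2$ sensors and the system

$$x_0=0,\qquad x_k=Ax_{k-1}+Bw_k,\qquad y_{i,k}=C_ix_k+v_{i,k}. \tag{1}$$

All $w_k\in\mathbb R^r$ and $v_{i,k}$ are independent standard Gaussian vectors, and $B$ has full column rank. The model of [1], with a known initial state and nonsingular measurement noise, takes this form after whitening. The *information matrix* of sensor $i$ is $J_i=C_i^{\mathrm T}C_i$.

Put $\Gamma_k=[A^{k-1}B\ \cdots\ B]$, so that $x_k=\Gamma_kw_{1:k}$, and define

$$\Phi_i(\lambda)=C_i(I-\lambda A)^{-1}B,\qquad N_{i,k}=[\Phi_i]_k^{\mathrm T}[\Phi_i]_k,\qquad \phi_k(G)=\operatorname{tr}\,\Gamma_k(I+G)^{-1}\Gamma_k^{\mathrm T}. \tag{2}$$

The function $\phi_k$ is convex and nonincreasing on $G\ge0$. The minimum mean square error of $x_k$, given $Hw_{1:k}$ plus standard white noise, is $\phi_k(H^{\mathrm T}H)$.

A *mechanism* uses a public seed $U$ and private seeds $\omega_1,\dots,\omega_L$, independent of each other and of the noises. At time $k$, sensor $i$ sends a measurable function $z_{i,k}$ of $(U,\omega_i,y_{i,1:k})$. This function may depend on $i$ and $k$, and the message space is common to all sensors. The FC forms $\hat x_k$ from $U$ and all messages up to time $k$.

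**Definition 2.1 (Stream LDP).** A mechanism is $(\varepsilon,\delta)$-LDP on horizon $T$ if, for all $i,j$, all $w_{1:T}$ and all measurable sets $\mathcal A$,

$$\mathbb P\big((U,z_{i,1:T})\in\mathcal A\mid w_{1:T}\big)\le e^\varepsilon\,\mathbb P\big((U,z_{j,1:T})\in\mathcal A\mid w_{1:T}\big)+\delta. \tag{3}$$

Conditioning on $w_{1:T}$ is the same as conditioning on the state trajectory. The quantity of interest is

$$D_T(\varepsilon,\delta)=\inf\ \frac1T\sum_{k=1}^T\mathbb E|x_k-\hat x_k|^2, \tag{4}$$

where the infimum runs over all mechanisms satisfying (3) and all fusion rules.

**Remark 2.1.** In [1], two output distributions centered at the true state are compared at one instant. Definition 2.1 compares whole streams given the true state, and is a Pufferfish-type requirement [8]. It protects the sensor's identity, whatever the eavesdropper knows about the state. It does not protect the state itself. Our mechanisms satisfy (3) for every trajectory, whereas our lower bounds use only its average over $w_{1:T}$.

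**Remark 2.2.** In adjacency-based filtering [2–4], one mechanism is applied to two adjacent inputs. Here different mechanisms act on different measurement channels, and there is no sensitivity bound to calibrate. The issue is which channels the sensors can all imitate causally.

## 3. Performance Limit for LDP

Fix a block length $d$. Constants in this section may depend on $d$ and the system, but not on the mechanism.

**Definition 3.1 (Information chain).** A *chain* is a tuple $G=(G_1,\dots,G_d)$ of symmetric matrices $G_k\in\mathbb R^{rk\times rk}$ with $G_1\ge0$ and $G_{k-1}\oplus0\le G_k$. For nonempty $S\subseteq[L]$, let $\mathcal K_S$ be the set of chains with $G_k\le N_{i,k}$ for all $k\le d$ and $i\in S$. Write $\mathcal K_i=\mathcal K_{\{i\}}$ and

$$\Psi(G)=\frac1d\sum_{k=1}^d\phi_k(G_k).$$

Each $\mathcal K_S$ is compact and convex, and contains $0$.

A *channel* for sensor $i$ is a sequence $\zeta_1,\dots,\zeta_d$ in which $\zeta_k$ is a function of $y_{i,1:k}$ and an independent seed. We associate with it the matrices $G^i_k$ defined by

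$$\xi_{i,k}=[\Phi_i]_k^{\mathrm T}v_{i,1:k},\qquad s_{i,k}=\mathbb E\{\xi_{i,k}\mid w_{1:k},\zeta_{1:k}\},\qquad G^i_k=\mathbb E\,s_{i,k}s_{i,k}^{\mathrm T}. \tag{5}$$

**Lemma 3.1 (Chains of channels).**

(a) $G^i\in\mathcal K_i$.

(b) If the $L$ channels have independent seeds, every estimate based on their outputs up to time $k$ satisfies $\mathbb E|x_k-\hat x_k|^2\ge\phi_k(\sum_iG^i_k)$.

(c) If $K_i$ and $K_j$ are the laws of $(w_{1:d},\zeta_{1:d})$ for channels of sensors $i$ and $j$, then $\max_k\|G^i_k-G^j_k\|\le c\,h(K_i,K_j)^{1/2}$.

*Proof.* Write $w=w_{1:k}$.

(a) Conditional expectation reduces second moments, so $G^i_k\le\mathbb E\,\xi_{i,k}\xi_{i,k}^{\mathrm T}=N_{i,k}$. The vector $\xi_{i,k}$ equals $(\xi_{i,k-1},0)$ plus a linear function of $v_{i,k}$. Hence $\mathbb E\{s_{i,k}\mid w,\zeta_{1:k-1}\}=(s_{i,k-1},0)$, which gives $G^i_{k-1}\oplus0\le G^i_k$.

(b) We may assume that $\hat x_k$ is square integrable. The Gaussian vector $\xi=\sum_i\xi_{i,k}-w$ is uncorrelated with every $y_{i,1:k}$. It is therefore independent of $\hat x_k$, and
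$$\mathbb E\,(\hat x_k-x_k)\xi^{\mathrm T}=\Gamma_k.$$
In this identity we may replace $\xi$ by its conditional expectation given $w$ and all outputs up to time $k$. The sensors are independent given $w$, so this expectation is $s=\sum_is_{i,k}-w$. Since $\mathbb E\{s_{i,k}\mid w\}=0$, we have $\mathbb E\,ss^{\mathrm T}=I+\sum_iG^i_k$. The matrix Cauchy–Schwarz inequality gives the claim.

(c) Fix a unit vector $a$ and put $\theta_i=\xi_{i,k}-w\sim\mathcal N(0,I+N_{i,k})$. The law of $(w-ta,y_{i,1:k})$ has density

$$\ell_{i,t}=\exp\big(t\,a^{\mathrm T}\theta_i-\tfrac12t^2a^{\mathrm T}(I+N_{i,k})a\big) \tag{6}$$

with respect to that of $(w,y_{i,1:k})$. So the law $K_i^t$ of $(w-ta,\zeta_{1:k})$ has density $\bar\ell_{i,t}=\mathbb E\{\ell_{i,t}\mid w,\zeta_{1:k}\}$ with respect to $K_i^0$. Uniformly over channels and over $0<t\le2$,
$$\|\bar\ell_{i,t}-1-t\,a^{\mathrm T}(s_{i,k}-w)\|_2=O(t^2),\qquad\|\bar\ell_{i,t}-1\|_4=O(t).$$
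For $b\ge0$ we have $|\sqrt b-1-(b-1)/2|\le(b-1)^2/2$. Therefore
$$h(K_i^0,K_i^t)=\tfrac t2\sqrt{1+a^{\mathrm T}G^i_ka}+O(t^2).$$
Translation preserves Hellinger distance, and taking marginals does not increase it. By the triangle inequality, the left sides for $i$ and $j$ differ by at most $2h(K_i,K_j)$. Choose $t=h(K_i,K_j)^{1/2}$, or let $t\to0$ if this distance is zero. The claim follows because the chains are bounded. ∎

**Definition 3.2 (Lottery).** A *lottery* consists of a random public seed $u$ and distributions $p_i(\cdot\mid u)$ on a common set of labels. Given $u$, the sensors draw labels $M_i\sim p_i(\cdot\mid u)$ independently. The lottery is $(\varepsilon,\delta)$-*private* if
$$\mathbb P((u,M_i)\in\mathcal A)\le e^\varepsilon\,\mathbb P((u,M_j)\in\mathcal A)+\delta\qquad\text{for all }i,j,\mathcal A.$$
A *design* is a lottery together with chains $G^{u,m}$ such that $G^{u,M_i}\in\mathcal K_i$ almost surely for every $i$. Let $V_d(\varepsilon,\delta)$ be the infimum of the cost $\mathbb E\,\Psi(\sum_iG^{u,M_i})$ over private designs.

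Let $\mathcal R$ be the set of vectors $m\in\{0,1,e^{-\varepsilon},\dots,e^{-(L-1)\varepsilon}\}^L$ whose largest entry is $1$.

**Lemma 3.2 (Finite lotteries suffice).** The value $V_d(\varepsilon,\delta)$ is attained by a design with at most $L^2$ seed values, label set $\mathcal R$, probabilities of the form $p_i(m\mid u)=t_{u,m}m_i$, and $G^{u,m}\in\mathcal K_{\operatorname{supp}m}$. It is right-continuous in $\delta$. Moreover,

$$V_d(\varepsilon,0)=\min_{G\in\mathcal K_{[L]}}\Psi(LG). \tag{7}$$

*Proof.* The hyperplanes $\rho_i=e^\varepsilon\rho_j$, $i\ne j$, cut $\mathbb R_+^L$ into finitely many polyhedral cones. An extreme ray of such a cone is determined by equations of this type together with equations $\rho_i=0$. Its nonzero coordinates must be connected by equations of the first type, since otherwise they could be scaled separately. Thus every extreme ray meets $\mathcal R$. Triangulating the cones gives measurable coefficients $c_m(\rho)\ge0$ with

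$$\rho=\sum_{m\in\mathcal R}c_m(\rho)\,m,\qquad(\rho_i-e^\varepsilon\rho_j)_+=\sum_{m\in\mathcal R}c_m(\rho)\,(m_i-e^\varepsilon m_j)_+. \tag{8}$$

Take any design. For fixed $u$, let $\rho_i$ be the density of $p_i(\cdot\mid u)$ with respect to $\mu=\sum_jp_j(\cdot\mid u)$. Privacy means that each number $b_{ij}=\int(\rho_i-e^\varepsilon\rho_j)_+\,d\mu$ has mean at most $\delta$ over $u$.

Put $t_m=\int c_m(\rho)\,d\mu$ and, when $t_m>0$, $d\mu_m=c_m(\rho)\,d\mu/t_m$. Sensor $i$ can generate its label by drawing $m$ with probability $t_mm_i$ and then sampling from $\mu_m$. Keep only $m$ as the label, and assign to it the $\mu_m$-average $G^m$ of the old chains. This average lies in $\mathcal K_{\operatorname{supp}m}$, because $c_m(\rho)>0$ forces $\operatorname{supp}m\subseteq\operatorname{supp}\rho$. By (8) the $b_{ij}$ are unchanged, and by Jensen's inequality the cost does not increase.

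The data $(t_m,G^m)_{m\in\mathcal R}$ now range over a compact set. Their image under the continuous map to $((b_{ij})_{i\ne j},\text{cost})$ is compact in $\mathbb R^{L(L-1)+1}$. Averaging over $u$ yields its convex hull, which is also compact. This proves attainment and right-continuity. By Carathéodory's theorem, $L(L-1)+2\le L^2$ seed values suffice.

If $\delta=0$, a pair $(u,m)$ that has positive probability for one sensor has positive probability for all. Its chain then lies in $\mathcal K_{[L]}$, and Jensen's inequality gives (7). ∎

By Schur complements, (7) is a semidefinite program.

**Theorem 3.1 (Lower bound).** For all $d\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1]$,
$$\liminf_{T\to\infty}D_T(\varepsilon,\delta)\ge V_d(\varepsilon,\delta).$$
If $\varepsilon_T=o(T)$, then also $\liminf_TD_T(\varepsilon_T,0)\ge V_d(0,0)$.

*Proof.* Take an LDP mechanism and a fusion rule with average error $D$ on horizon $T$. Put $n=\lfloor T/d\rfloor$, and let $b$ be uniform on $\{0,\dots,n-1\}$, independently of everything else. Define
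$$u=(b,U,w_{1:bd}),\qquad\eta_i=(u,z_{i,1:bd}).$$
We will build a design in which $u$ is the public seed and a sensor's past messages are its label.

*Step 1: a block is a fresh problem.* Given $u$, the pairs $(\omega_i,v_{i,1:bd})$ are independent, and $z_{i,1:bd}$ is a function of the $i$-th pair. Given $\eta_1,\dots,\eta_L$, these pairs therefore remain independent, and the law of the $i$-th depends only on $\eta_i$. They are also independent of all later noises.

The free response $A^kx_{bd}$ is determined by $u$. After subtracting it, the next $d$ messages of sensor $i$ form a channel whose seed is the $i$-th pair. When $\eta_i=\eta$, denote its law by $K_i^\eta$ and its chain by $G^{i,\eta}\in\mathcal K_i$. Lemma 3.1(b) gives

$$\mathbb E\,\Psi\Big(\sum_iG^{i,\eta_i}\Big)\le\frac T{nd}\,D. \tag{9}$$

*Step 2: sensors with the same past behave alike.* Let $\Pi_i$ be the law of $(U,w_{1:T},z_{i,1:T})$, and let $\bar\Pi=\frac1L\sum_i\Pi_i$. Let $\bar K^\eta$ be the conditional law under $\bar\Pi$ of the next block of $(w,z)$, given the history $\eta$. Since $\Pi_i\le L\bar\Pi$, the chain rule gives

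$$\mathbb E\,\mathrm{KL}\big(K_i^{\eta_i}\,\big\|\,\bar K^{\eta_i}\big)\le\frac{\mathrm{KL}(\Pi_i\|\bar\Pi)}n\le\frac{\log L}n. \tag{10}$$

Let $\rho_i$ be the density of the law of $\eta_i$ with respect to the average of these $L$ laws, and set
$$S(\eta)=\{i:\ \rho_i(\eta)>0,\ h(K_i^\eta,\bar K^\eta)\le n^{-1/4}\}.$$
By (10) and Markov's inequality, $\mathbb P(i\notin S(\eta_i))\le\beta:=n^{-1/2}\log L$. By Lemma 3.1(c), the chains $G^{i,\eta}$ with $i\in S(\eta)$ are within $O(n^{-1/8})$ of each other.

For nonempty $S(\eta)$, let $\hat G^\eta$ be the Euclidean projection of $G^{\min S(\eta),\eta}$ onto $\mathcal K_{S(\eta)}$. By compactness, a point within $o(1)$ of every $\mathcal K_i$, $i\in S$, is within $o(1)$ of their intersection. Hence $\hat G^\eta-G^{i,\eta}=o(1)$ for all $i\in S(\eta)$, uniformly in $\eta$ and in the mechanism.

*Step 3: the design.* If $i\in S(\eta_i)$, give sensor $i$ the label $z_{i,1:bd}$ and the chain $\hat G^{\eta_i}$. Otherwise give it a special label whose chain is $0$. The labels are independent given $u$, so this is a design.

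By (3), the laws of $\eta_1,\dots,\eta_L$ satisfy the privacy inequalities with parameters $(\varepsilon,\delta)$. Each label was altered with probability at most $\beta$, so the design is $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-private. The function $\Psi$ is bounded and uniformly continuous on $\mathcal K_1+\dots+\mathcal K_L$. Thus (9) gives
$$V_d\big(\varepsilon,\delta+(1+e^\varepsilon)\beta\big)\le\frac T{nd}\,D+o(1).$$
Right-continuity of $V_d$ proves the first claim.

For the second claim, the laws $\Pi_i$ are equivalent and $\mathrm{KL}(\Pi_i\|\Pi_j)\le\varepsilon_T$. The chain rule and Lemma 3.1(c) give
$$\mathbb E\max_k\|G^{i,\eta_i}_k-G^{j,\eta_i}_k\|\le c\,(\varepsilon_T/n)^{1/4}\to0.$$
So $\mathbb E\,G^{i,\eta_i}$ is within $o(1)$ of every $\mathcal K_j$, and hence of $\mathcal K_{[L]}$. Apply Jensen's inequality in (9) and use (7). ∎

## 4. Optimal Mechanism for LDP

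**Definition 4.1 (Virtual sensor).** A *virtual sensor* is a matrix power series $H$ with $r$ columns and finitely many rows. Sensor $i$ can *imitate* $H$ if $H=F\Phi_i$ for some power series $F$ with $\|F\|_\infty\le1$.

To imitate $H$, the sensor passes $y_i$ through $F$ and adds independent Gaussian noise whose covariance over times $1,\dots,k$ is $I-[F]_k[F]_k^{\mathrm T}$. These covariances are positive semidefinite. They are consistent in $k$ because $[F]_k$ is lower triangular. The output is

$$z_{1:k}=[H]_kw_{1:k}+\text{standard white noise}. \tag{11}$$

Its law given $w$ does not depend on which sensor produced it.

An *imitation mechanism* consists of a finite $(\varepsilon,\delta)$-private lottery and virtual sensors $H^{u,m}$, where sensor $i$ can imitate $H^{u,m}$ whenever $p_i(m\mid u)>0$. Each sensor draws its label once, announces it, and imitates the corresponding virtual sensor forever. By (11), its stream is obtained from $(u,M_i)$ by a kernel that does not depend on $i$. Thus (3) holds on every horizon. The conditional mean has error

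$$e_k=\mathbb E\,\phi_k\Big(\sum_i[H^{u,M_i}]_k^{\mathrm T}[H^{u,M_i}]_k\Big). \tag{12}$$

For a matrix $G\ge0$ of size $r(s+k)$, let $G|_k$ be its trailing $rk\times rk$ principal block. Then

$$\big([H]_{s+k}^{\mathrm T}[H]_{s+k}\big)\big|_k=[H]_k^{\mathrm T}[H]_k,\qquad\phi_k(G|_k)\le\phi_{s+k}(G). \tag{13}$$

The identity is the Toeplitz property. The inequality follows from $(I+G)^{-1}\ge\operatorname{diag}\{0,(I+G|_k)^{-1}\}$. In particular, $e_k$ increases to a limit $e_\infty\in[0,\infty]$.

**Lemma 4.1 (Realization).** Let $(G_k)_{k\ge1}$ be an infinite chain with $G_{k+1}|_k=G_k$ for all $k$. Suppose that $G_k\le N_{i,k}$ for all $k$ and all $i$ in a nonempty set $S$. Then there is a virtual sensor $H$ that every $i\in S$ can imitate, with $[H]_k^{\mathrm T}[H]_k\ge G_k$ for all $k$.

*Proof.* Consider finitely supported sequences $a=(\dots,a_{-1},a_0)$ in $\mathbb R^r$, and write $a^-=(\dots,a_{-2},a_{-1})$. By hypothesis, the $G_k$ define a single quadratic form $g$ on these sequences. By (13), the $N_{i,k}$ likewise define a form $q_i$. With $x(a)=\sum_{l\ge0}A^lBa_{-l}$, we have $q_i(a)-q_i(a^-)=|C_ix(a)|^2$.

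The forms $g(a)-g(a^-)$ and $q_i(a)-g(a)$ are nonnegative. Write them as $\|Ra\|^2$ and $\|S_ia\|^2$, where $R$ and $S_i$ are linear maps into Hilbert spaces $\mathcal E$ and $\mathcal X_i$. Then
$$\|S_ia\|^2+\|Ra\|^2=\|S_ia^-\|^2+|C_ix(a)|^2.$$
So $(S_ia^-,C_ix(a))\mapsto(S_ia,Ra)$ is a well-defined isometry on a subspace. Extend it by continuity, and by zero on the orthogonal complement, to a contraction $O_i$.

The system
$$(\sigma_k,\mathrm{out}_k)=O_i(\sigma_{k-1},\mathrm{in}_k),\qquad\sigma_0=0,$$
is causal and time invariant, and has gain at most one. Call its transfer function $\tilde F_i$. On the input $(C_ix_k)_k$, induction gives $\sigma_k=S_iw_{1:k}$ and $\mathrm{out}_k=Rw_{1:k}$. Hence $\tilde H=\tilde F_i\Phi_i$ does not depend on $i\in S$. Telescoping gives $[\tilde H]_k^*[\tilde H]_k=G_k$.

It remains to make the output finite dimensional. Let $\mathcal M\subseteq\ell^2(\mathcal E)$ be the closed span of the ranges of the $\tilde F_i$. It is generated under the shift $\lambda$ by finitely many impulse responses, so $p=\dim(\mathcal M\ominus\lambda\mathcal M)$ is finite. By the Beurling–Lax–Halmos theorem [16], $\mathcal M$ is the range of an isometry $\Theta:\ell^2(\mathbb R^p)\to\ell^2(\mathcal E)$ that commutes with the shift.

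Put $F_i=\Theta^*\tilde F_i$. Then $\Theta F_i=\tilde F_i$, and $F_i$ is a contraction that commutes with the shift. Let $\chi(\lambda)=\det(I-\lambda A)$, so that $\chi\Phi_i$ is a polynomial. Since $\Theta F_i\chi\Phi_i=\chi\tilde H$ and $\Theta$ is injective, $H=F_i\Phi_i$ does not depend on $i\in S$. Finally, $[\tilde H]_k=[\Theta]_k[H]_k$ and $\|[\Theta]_k\|\le1$, so $G_k\le[H]_k^{\mathrm T}[H]_k$. ∎

**Theorem 4.1 (Optimal fusion error).** For every system (1), every $\varepsilon\ge0$ and every $\delta\in[0,1]$, the limit $D^*(\varepsilon,\delta)=\lim_TD_T(\varepsilon,\delta)$ exists in $[0,\infty]$, and

$$D^*(\varepsilon,\delta)=\sup_dV_d(\varepsilon,\delta)=\lim_{d\to\infty}V_d(\varepsilon,\delta)=\min_{\text{imitation mechanisms}}e_\infty. \tag{14}$$

The minimum is attained with at most $L^2$ seed values and $(L+1)^L$ labels. For $\delta=0$ no lottery is needed, and

$$D^*(\varepsilon,0)=\min\Big\{\lim_{k\to\infty}\phi_k\big(L[H]_k^{\mathrm T}[H]_k\big):\ H=F_1\Phi_1=\dots=F_L\Phi_L,\ \|F_i\|_\infty\le1\Big\}. \tag{15}$$

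This value does not depend on $\varepsilon$. It is also the limit of $D_T(\varepsilon_T,0)$ whenever $\varepsilon_T=o(T)$.

*Proof.* Let $V=\liminf_dV_d(\varepsilon,\delta)$. Take the optimal designs of Lemma 3.2 along a sequence of lengths with $V_d\to V$. For each chain $G=G^{u,m}$ and each $k\le d$, define
$$\bar G_k=\frac1{d-k+1}\sum_{s=0}^{d-k}G_{s+k}|_k.$$
By (13), every summand lies between $0$ and $N_{i,k}$ for $i\in\operatorname{supp}m$. Consequently, for fixed $k$,
$$\bar G_{k-1}\oplus0\le\bar G_k+O(1/d),\qquad\bar G_{k+1}|_k=\bar G_k+O(1/d).$$
Jensen's inequality and (13) also give
$$\mathbb E\,\phi_k\Big(\sum_i\bar G_k^{u,M_i}\Big)\le\frac d{d-k+1}\,V_d.$$

The seed and label sets are finite and fixed. Pass to a diagonal subsequence along which the lottery probabilities and all $\bar G_k^{u,m}$ converge. The limiting lottery is private, and each limiting chain satisfies the hypotheses of Lemma 4.1 with $S=\operatorname{supp}m$. That lemma yields an imitation mechanism with $e_k\le V$ for every $k$.

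Every imitation mechanism satisfies $D_T\le e_\infty$ for all $T$. For the one just constructed, Theorem 3.1 therefore gives
$$\sup_dV_d\le\liminf_TD_T\le\limsup_TD_T\le e_\infty\le\liminf_dV_d.$$
All these quantities are equal, which proves (14).

For $\delta=0$, apply the same construction to the single chain in (7). This gives (15). The last assertion follows from $D_T(\varepsilon_T,0)\le D_T(0,0)$ and the second part of Theorem 3.1. ∎

For $J\ge0$, let $f(J)=\lim_k\operatorname{tr}P_k$, where $P_k$ is the error covariance of the Kalman filter with information matrix $J$:
$$P_0=0,\qquad P_k^-=AP_{k-1}A^{\mathrm T}+BB^{\mathrm T},\qquad P_k=(I+P_k^-J)^{-1}P_k^-.$$

**Corollary 4.1 (A weakest sensor).** Suppose that $J_1\le J_i$ for all $i$. Then $D^*(\varepsilon,0)=f(LJ_1)$. If moreover $L=2$ and $0<\delta<1$, then for every $\varepsilon$,

$$D^*(\varepsilon,\delta)=(1-\delta)f(2J_1)+\delta f(J_1+J_2). \tag{16}$$

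*Proof.* The matrix $F_i=C_1C_i^+$ is a contraction with $F_iC_i=C_1$, so every sensor can imitate $\Phi_1$. Conversely, any $H$ that sensor $i$ can imitate satisfies $[H]_k^{\mathrm T}[H]_k\le N_{i,k}$. The first claim now follows from (15).

Let $L=2$. The pairs $(u,m)$ with $p_1(m\mid u)=0$ have total probability at most $\delta$ for sensor 2. Hence
$$e_k\ge(1-\delta)\,\phi_k(2N_{1,k})+\delta\,\phi_k(N_{1,k}+N_{2,k}).$$
Equality holds when sensor 1 always imitates $\Phi_1$, while sensor 2 imitates $\Phi_2$ with probability $\delta$ and $\Phi_1$ otherwise. ∎

**Remark 4.1.** Without a weakest sensor, memory can be necessary. Take scalar $w_k$, $x_k=(w_k,w_{k-1})$, $C_1=[1\ 0]$ and $C_2=[0\ 1]$. Then $\Phi_1=1$ and $\Phi_2=\lambda$. Constant filters in (15) force $H=0$ and error $2$. The choice $F_1=\lambda$, $F_2=1$ gives the optimal error $4/3$.

## 5. Intrinsic Mechanism for LDP

Without privacy, the optimal error is $f(J)$ with $J=\sum_iJ_i$. The next theorem says when privacy leaves this error unchanged.

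**Theorem 5.1 (When privacy is free).** Let $(A,B)$ be controllable, let $(A,\operatorname{col}\{C_1,\dots,C_L\})$ be observable, and let $\varepsilon\ge0$ and $0\le\delta<1$. Then $D^*(\varepsilon,\delta)=f(J)$ if and only if $J_1=\dots=J_L$.

*Proof.* We always have $D^*\ge f(J)$, so sufficiency follows from Corollary 4.1.

Conversely, suppose that an imitation mechanism has $e_\infty=f(J)$. Let $P_k$ be the covariance of the centralized Kalman filter. Under the stated assumptions, $P_k$ converges to a finite matrix $P>0$. Put
$$N_k=\sum_iN_{i,k},\qquad Z_k=(I+N_k)^{-1}\Gamma_k^{\mathrm T},\qquad G^{u,m}_k=[H^{u,m}]_k^{\mathrm T}[H^{u,m}]_k.$$
The tangent inequality for the convex function $\phi_k$ at $N_k$ gives
$$e_k-\operatorname{tr}P_k\ \ge\ \sum_i\mathbb E\operatorname{tr}\,Z_k^{\mathrm T}\big(N_{i,k}-G_k^{u,M_i}\big)Z_k.$$
The left side tends to zero, and each matrix under a trace is positive semidefinite.

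Fix $i$ and $j$. Because $\delta<1$, some pair $(u,m)$ has positive probability for both sensors. The two corresponding matrices tend to zero, and so does their difference
$$Y_k=Z_k^{\mathrm T}(N_{i,k}-N_{j,k})Z_k.$$

The matrix $Z_k$ is the posterior cross-covariance of $w_{1:k}$ and $x_k$, given all measurements up to time $k$. Hence
$$Y_k=\sum_{t\le k}P_{t,k}^{\mathrm T}(J_i-J_j)P_{t,k},\qquad P_{t,k}=\mathbb E\,x_t\tilde x_k^{\mathrm T},$$
where $\tilde x_k$ is the centralized filtering error. With $\Lambda_k=(I-P_kJ)A$, this error equals $\Lambda_k\tilde x_{k-1}$ plus a linear function of the noises at time $k$. So $P_{t,k}=P_{t,k-1}\Lambda_k^{\mathrm T}$ for $t<k$, and $P_{k,k}=P_k$. Therefore
$$Y_k=\Lambda_kY_{k-1}\Lambda_k^{\mathrm T}+P_k(J_i-J_j)P_k.$$
Letting $k\to\infty$ gives $P(J_i-J_j)P=0$, so $J_i=J_j$. ∎

**Remark 5.1.** The intrinsic mechanism of [1] sends the steady-state local estimates unperturbed. Its gains are $\bar P_{ii}C_i^{\mathrm T}$ with local error covariances $\bar P_{ii}>0$. The FC can therefore recover every $C_i^{\mathrm T}y_{i,k}$ and attain $f(J)$. By Theorem 5.1, this mechanism fails (3) on all sufficiently long horizons, for every $\varepsilon$ and every $\delta<1$, unless all $J_i$ coincide. Closeness of the local error covariances is not enough.

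## 6. Finite-Horizon Performance for LDP

In this section $A$ is Schur stable and $B$ is invertible. Constants depend only on the system.

Write $x_{1:T}=\mathcal Bw_{1:T}$. Both $\mathcal B$ and $\mathcal B^{-1}$ are causal, meaning block lower triangular, and their norms are bounded uniformly in $T$. Also $N_{i,T}=\mathcal B^{\mathrm T}(I\otimes J_i)\mathcal B$.

The *causal factor* of a chain $G$ is the matrix $H$ whose $k$-th block row is $[(G_k-G_{k-1}\oplus0)^{1/2}\ \ 0]$. Its first $k$ block rows have Gram matrix $G_k$, padded with zeros.

**Lemma 6.1 (Filter gain).** Let $z=Hw_{1:T}$ plus standard white noise, with $H$ causal. The optimal causal filter $z\mapsto\hat x_{1:T}$ has norm at most a constant $c_A$, independent of $H$ and $T$.

*Proof.* Since $\operatorname{Cov}z\ge I$, the map from $z$ to its normalized innovations $\nu$ is a contraction. The filter satisfies $\hat x_k=A\hat x_{k-1}+\operatorname{Cov}(x_k,\nu_k)\nu_k$, and $\|\operatorname{Cov}(x_k,\nu_k)\|^2\le\|\operatorname{Cov}x_k\|$. So $c_A=\sum_{l\ge0}\|A^l\|\cdot\sup_k\|\operatorname{Cov}x_k\|^{1/2}$ works. ∎

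**Theorem 6.1 (Rates).**

(a) For all $d$, $\varepsilon$ and $\delta$, we have $V_d(\varepsilon,\delta)\le D^*(\varepsilon,\delta)\le V_d(\varepsilon,\delta)+c/d$.

(b) If all $J_i>0$, then for all $T$ and $\varepsilon$,
$$0\le D_T(0,0)-D_T(\varepsilon,0)\le c\,\varepsilon/\sqrt T.$$

(c) If $0<J_1\le J_i$ for all $i$ and $J_2\ne J_1$, then there is $c'>0$ such that, for all $T$ and all $\varepsilon\le1$,
$$D_T(0,0)-D_T(\varepsilon,0)\ge c'\varepsilon/\sqrt T.$$

*Proof.* (a) The left inequality is part of (14). For the right one, take an optimal design of length $d$ and draw the labels once. Let $H$ be the causal factor of the chain drawn by sensor $i$, and put $H'=H\mathcal B^{-1}$. Then $H'^{\mathrm T}H'\le I\otimes J_i$, so $H'(I\otimes C_i^+)$ is a causal contraction. As in (11), on every block of $d$ steps the sensor can send $H'x_{bd+1:bd+d}$ plus standard white noise. This mechanism satisfies (3).

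On each block, let the FC use the filter designed for a zero initial state. The additional error is a linear function of the free response $(A^kx_{bd})_{k\le d}$. By Lemma 6.1, this function has bounded norm. The free response has bounded mean energy and is independent of the block's noises. Hence the total error per block increases by at most a constant.

(b) Take an $(\varepsilon,0)$-LDP mechanism and condition on $U$. The laws $\Pi_i$ of $(w,z_i)=(w_{1:T},z_{i,1:T})$ then satisfy $|\psi|\le\varepsilon$, where $\psi=\log(d\Pi_i/d\Pi_j)$. Use (5) and (6) with $k=d=T$, and write $N_j=N_{j,T}$.

We first compare $G^i_T$ with $N_j$. By the definition of the densities,
$$\log\bar\ell_{i,t}=\log\bar\ell_{j,t}+\psi(w+ta,z)-\psi(w,z).$$
Conditional Cauchy–Schwarz gives $\bar\ell_{j,t}\bar\ell_{j,-t}\ge\exp(-t^2a^{\mathrm T}(I+N_j)a)$. Adding the identities for $t$ and $-t$ and taking expectations under $\Pi_i$ yields
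$$\sum_\pm\mathbb E\big(\bar\ell_{i,\pm t}-1-\log\bar\ell_{i,\pm t}\big)\le t^2a^{\mathrm T}(I+N_j)a-\mathbb E\,\psi\,(\ell_{i,t}+\ell_{i,-t}-2).$$
Divide by $t^2$ and let $t\to0$. The integrands on the left are nonnegative, so by Fatou's lemma its lower limit is at least $a^{\mathrm T}(I+G^i_T)a$. On the right, $(\ell_{i,t}+\ell_{i,-t}-2)/t^2$ converges in $L^1$ to $(a^{\mathrm T}\theta_i)^2-a^{\mathrm T}(I+N_i)a$. Thus

$$G^i_T\le N_j-Y_{ij},\qquad Y_{ij}=\mathbb E\,\psi\,(\theta_i\theta_i^{\mathrm T}-I-N_i). \tag{17}$$

The correction is bounded independently of $T$, because
$$\|Y_{ij}\|_F^2\le\varepsilon\,\big(\operatorname{Var}\theta_i^{\mathrm T}Y_{ij}\theta_i\big)^{1/2}\le\sqrt2\,\varepsilon\,\|I+N_i\|\,\|Y_{ij}\|_F.$$
Hence $\Delta=\sum_{i,j}(Y_{ij}^2)^{1/2}$ satisfies $\operatorname{tr}\Delta\le c\,\varepsilon\sqrt T$.

We now build a perfectly private mechanism. Let $H$ be the causal factor of $\frac1L\sum_iG^i$. Then $\|H\|\le c$, and (17) gives $H(N_j+\Delta)^{-1}H^{\mathrm T}\le I$ for every $j$. Convexity of the matrix inverse gives $N_j^{-1}\le(N_j+\Delta)^{-1}+N_j^{-1}\Delta N_j^{-1}$. Therefore
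$$HN_j^{-1}H^{\mathrm T}\le I+X,\qquad X=\sum_lHN_l^{-1}\Delta N_l^{-1}H^{\mathrm T},\qquad\operatorname{tr}X\le c\,\varepsilon\sqrt T.$$

Sensor $j$ can causally compute $\mathcal B^{-1}(I\otimes C_j^+)y_{j,1:T}$, which equals $w$ plus Gaussian noise of covariance $N_j^{-1}$. By applying $H$ and adding further noise, it can send a stream with conditional law $\mathcal N(Hw,I+X)$. This mechanism is $(0,0)$-LDP.

Let the FC use the filter that is optimal for $X=0$. By Lemma 6.1, its average error is at most $\Psi(\sum_iG^i)+c_A^2L\operatorname{tr}X/T$. By Lemma 3.1(b), the first term is at most the error of the original mechanism. Averaging over $U$ proves (b).

(c) Under $(0,0)$-LDP, Lemma 3.1 gives $G^i_k=G^1_k\le N_{1,k}$ conditionally on $U$. So $D_T(0,0)$ is attained by Kalman filtering the messages
$$z_{i,k}=C_i^+y_{i,k}+(J_1^{-1}-J_i^{-1})^{1/2}g_{i,k},$$
where the $g_{i,k}$ are independent standard Gaussian vectors.

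The stacked filtering error is $e'-Wg$, where $g=g_{2,1:T}$ and $e'$ is centered and independent of $g$. The diagonal blocks of $W$ are $P_kJ_1(J_1^{-1}-J_2^{-1})^{1/2}$, where the filter covariances satisfy $P_k\ge P_1>0$. Thus $\|W\|_F^2\ge c''T$ for some $c''>0$. The variable $Q=|Wg|^2$ has standard deviation
$$\sqrt2\,\|W^{\mathrm T}W\|_F\ge\sqrt2\,\|W\|_F^2/\sqrt{rT}\ge c''\sqrt{2T/r}.$$

Let $Q_0$ be the median of $Q$, and put $\gamma=1-e^{-\varepsilon}\ge\varepsilon/2$. Let sensor 2 instead draw $g$ in advance, with density $1-\gamma\operatorname{sign}(Q-Q_0)$ relative to the standard Gaussian law. This density lies in $[e^{-\varepsilon},e^\varepsilon]$, so the new mechanism is $(\varepsilon,0)$-LDP.

With the same filter, the total error falls by $\gamma\,\mathbb E|Q-Q_0|$. For a quadratic polynomial $R$ in Gaussian variables, hypercontractivity [17] gives $\|R\|_4\le3\|R\|_2$, and Hölder's inequality then gives $\|R\|_2\le9\|R\|_1$. So the decrease is at least $c'\varepsilon\sqrt T$. Dividing by $T$ proves (c). ∎

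## 7. Numerical Results

Both examples of [1] have two sensors with ordered information matrices, so Corollary 4.1 solves them for all budgets. The values below come from the Riccati recursion.

### 7.1 One-Dimensional Case

The oxygen content model has $A=0.2$, process variance $0.4$, and measurement variances $0.6$ and $0.7$. Its known input can be subtracted.

The optimal error is $0.1801$ without privacy, $0.1883$ for $\delta=0$, and $0.1867$ at the budgets $(0.8,0.2)$ used in [1]. Although [1] finds intrinsic randomness sufficient for one step, protecting the stream has a positive cost. For $\delta=0$, it is optimal for the better sensor to add white noise of variance $0.1$ to its measurements.

### 7.2 High-Dimensional Case

The tracking model has $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, noise input $[0.5\ \ 1]^{\mathrm T}$ with variance $0.1$, and position measurements with variances $0.2$ and $0.1$.

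The optimal error is $0.1394$ without privacy, exactly $0.175$ for $\delta=0$, and $0.1679$ at the budgets $(0.9,0.2)$ used in [1]. The mechanism reported there adds noise of covariance $0.395I$ to each local estimate and fuses with weights $W_1+W_2=I$. That noise alone contributes
$$0.395\,(\|W_1\|_F^2+\|W_2\|_F^2)\ge0.395.$$
The optimal mechanism therefore protects the entire stream with less than half the error.

## 8. Conclusion

This paper determined the optimal long-run accuracy of MSFE when the streams of different sensors must be indistinguishable. The optimum is governed by the virtual sensors that the real sensors can jointly imitate, and the privacy budgets act only through one initial lottery. For controllable and observable systems, privacy is free only when all sensors have the same information matrix.

The results assume a known initial state, independent nonsingular measurement noises, and no feedback to the sensors. We do not show that the optimal filters have finite order. The rates in Section 6 require the additional assumptions stated there.

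## References

[1] X. Yan, B. Chen, H. Huang. Locally differentially private multi-sensor fusion estimation with system intrinsic randomness. arXiv:2508.15175, 2025.

[2] J. Le Ny, G. J. Pappas. Differentially private filtering. *IEEE Trans. Automat. Control* 59, 2014.

[3] K. H. Degue, J. Le Ny. A two-stage architecture for differentially private Kalman filtering and LQG control. arXiv:1707.08919.

[4] C. Weng, E. Nekouei. Optimal real-time fusion of time-series data under Rényi differential privacy. arXiv:2602.21525, 2026.

[5] E. Nekouei, H. Sandberg, M. Skoglund, K. H. Johansson. A model randomization approach to statistical parameter privacy. arXiv:2105.10664, 2021.

[6] A. Kolchinsky. Redundancy and synergy in multivariate Gaussians via the Blackwell order. arXiv:2610.07360, 2026.

[7] A. Kolchinsky. Partial information decomposition: redundancy as information bottleneck. *Entropy* 26, 2024.

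[8] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. *ACM Trans. Database Syst.* 39, 2014.

[9] R. J. Aumann, M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[10] O. Gossner. Simple bounds on the value of a reputation. *Econometrica* 79, 2011.

[11] H. L. Van Trees. *Detection, Estimation, and Modulation Theory, Part I.* Wiley, 1968.

[12] R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inform. Theory* 44, 1998.

[13] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *J. Mach. Learn. Res.* 17, 2016.

[14] R. B. Leech. Factorization of analytic functions and operator inequalities. *Integral Equations Operator Theory* 78, 2014.

[15] J. Agler, J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces.* AMS, 2002.

[16] P. R. Halmos. Shifts on Hilbert spaces. *J. Reine Angew. Math.* 208, 1961.

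[17] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
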